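\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dFM}{\mathrm{dist}_{F.M.}}
\newcommand{\br}{B^{br}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{The exact order of the distance between a conditioned lattice random walk with finite variance and the Brownian bridge}
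\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random walk with centered lattice steps of variance one, conditioned to be at $0$ after $n$ steps. With no further moment assumption, we determine the Fortet--Mourier and Wasserstein-1 distances, for the uniform norm, between its rescaled path and the Brownian bridge, up to constants depending on the step distribution. Both are comparable to an explicit function of the tail of one step. Their order is at least $n^{-1/2}\log n$, and it is $n^{-1/2}\log n$ if and only if the steps have an exponential moment. For regularly varying tails of index $-p$ with $p>2$, we also find the leading constant.
\end{abstract}

\section{Introduction}

The accuracy of a functional limit theorem can be measured by comparing expectations of Lipschitz functions of the path. All $1$-Lipschitz functions give the Wasserstein-1 distance, and those which are also bounded by $1$ give the Fortet--Mourier distance. For a free random walk, strong upper bounds come from the couplings of Koml\'os, Major and Tusn\'ady \cite{KMT}. The error is $O(n^{-1/2}\log n)$ when the steps have an exponential moment, and an argument of B\'artfai \cite{Bartfai} shows that the logarithm is needed for non-Gaussian steps. Sakhanenko \cite{Sak84,Sak06,Sak11} made the dependence of the upper bounds on the step distribution explicit, under exponential as well as weaker moment conditions.

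Less is known for a lattice walk conditioned to return to $0$ at time $n$. Its convergence to the Brownian bridge under a second moment goes back to Liggett \cite{Liggett}. Decreusefond and Jacquet \cite{DJ} recently combined Stein's method with a Radon--Nikodym representation of the bridge to bound the Fortet--Mourier distance. For a centered lattice distribution with unit variance, their bound is a constant times the maximum of $n^{-1/18}\log n$ and two error terms from the local limit theorem. They deduce the rate $n^{-1/18}\log n$ for Rademacher and centered Poisson steps.

Couplings give better rates for some light-tailed distributions. The rate $n^{-1/2}\log n$ follows from \cite{KMT} for centered Poisson steps, which correspond to the empirical process, and from Lawler and Trujillo Ferreras \cite{LTF} for Rademacher steps. Borisov \cite{Borisov} obtained an estimate of this order for walks conditioned to end in an interval, and Qian \cite{Qian} treated the continuous-time simple random walk. The most general coupling for bridges that we know of is due to Dimitrov and Wu \cite{DW}. In the lattice case, their assumptions include an exponential moment, a support without gaps and a Gaussian bound on one of the two tails. They control an exponential moment of the error for all endpoints, and they show that a statement of this strength can fail under the assumptions of \cite{KMT} alone.

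We return to the setting of \cite{DJ}, with endpoint $0$ and an arbitrary centered lattice distribution of variance one, and prove matching upper and lower bounds. The order of the distance is the sum of three terms. They come from the variance carried by steps too large to be seen, from the largest step, and from clusters of moderately large steps. None of them can be omitted. The same formula holds for the Wasserstein-1 distance, which the method of \cite{DJ} does not reach.

As in \cite{DJ}, the upper bound is deduced from an estimate for the free walk, by absorbing the conditioning into the test function. The loss in \cite{DJ} comes from the singularity of the Radon--Nikodym derivative near time $1$. We cut the path in the middle instead, and replace the two halves by Brownian motions one after the other. Each half smooths the conditioning for the other one, so that nothing is lost and no rate in the local limit theorem is needed. The smoothing estimate uses the Bernoulli part decomposition of McDonald \cite{McDonald} (see also \cite{GW}). For the free walk we follow the usual route of truncating the steps and applying Sakhanenko's inequality. We then show that the resulting bound is attained for every distribution. For the cluster term, this extends the block argument of B\'artfai and of Erd\H{o}s and R\'enyi \cite{ER} to scales which depend on the tail.

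Section \ref{s:main} states the main results. Section \ref{s:strategy} states the comparison between conditioned and free walks on which the upper bounds rest. Section \ref{s:proofs} contains the proofs.

\section{Main results}\label{s:main}

Let $\cC=\cC([0,1],\R)$, with the uniform norm $\|\cdot\|$. For probability measures $\mu,\nu$ on $\cC$, put
\[
W_1(\mu,\nu)=\sup\left\{\int F\dd\mu-\int F\dd\nu\ :\ F:\cC\to\R\text{ is $1$-Lipschitz}\right\}.
\]
The Fortet--Mourier distance $\dFM(\mu,\nu)$ is the same supremum with the extra constraint $|F|\le1$. Inside a distance, a process stands for its law. We write $B$ for a standard Brownian motion and $\br$ for a standard Brownian bridge on $[0,1]$.

Throughout the paper, $X,X_1,X_2,\dots$ are independent with a common lattice distribution $\cL$, with $\E X=0$ and $\E X^2=1$. Let $\Sigma_k=X_1+\dots+X_k$. The rescaled and interpolated walk is
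\[
S_n=\frac1{\sqrt n}\sum_{i=1}^nX_ie_i,\qquad\text{where } e_i(s)=\min\bigl(1,(ns-i+1)_+\bigr).
\]
We assume that the set $\cN=\{n\ge2:\P(\Sigma_n=0)>0\}$ is not empty. It then contains all multiples of any of its elements. For $n\in\cN$, let $\mu_n$ be the law of $S_n$ given $\Sigma_n=0$, and set
\[
d_n=\dFM(\mu_n,\br),\qquad w_n=W_1(\mu_n,\br).
\]
All limits in $n$ are taken along $\cN$.

For $a>0$ define
\[
T(a)=\P(|X|\ge a),\qquad \ell(a)=\log\frac{e}{a^2T(a)} .
\]
Chebyshev's inequality gives $\ell(a)\ge1$. The three quantities which govern the rate are
\begin{equation}\label{eq:VMK}
V_n=\E\bigl[X^2;|X|>\sqrt n\bigr],\qquad
M_n=\E\max_{i\le n}|X_i|,\qquad
K_n=\sup_{a>0:\ nT(a)\ge1}\frac{a\log(nT(a))}{\ell(a)},
\end{equation}
with $\sup\emptyset=0$. The following theorem is proved in Section \ref{s:proofmain}.

\begin{theorem}\label{thm:main}
Let $\cL$ be a centered lattice distribution with variance one. There are constants $0<c\le C<\infty$, depending only on $\cL$, such that for every $n\in\cN$,
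\[
c\left(V_n+\frac{M_n+K_n}{\sqrt n}\right)\le d_n\le w_n\le C\left(V_n+\frac{M_n+K_n}{\sqrt n}\right).
\]
\end{theorem}

The formula is easy to evaluate. Below, $\asymp$ means that the ratio of the two sides is eventually bounded above and below by positive constants.

\begin{corollary}\label{cor:examples}
Under the assumptions of Theorem \ref{thm:main}, the following statements hold for $d_n$, and also for $w_n$.
\begin{enumerate}
\item[(i)] Always $d_n\ge c\,n^{-1/2}\log n$ for some $c=c(\cL)>0$. Moreover, $d_n\asymp n^{-1/2}\log n$ if and only if $\E e^{\lambda|X|}<\infty$ for some $\lambda>0$.
\item[(ii)] For $p>2$, one has $d_n=O(n^{1/p-1/2})$ if and only if $T(a)=O(a^{-p})$ as $a\to\infty$.
\item[(iii)] If $-\log T(a)\asymp a^\gamma$ with $0<\gamma<1$, then $d_n\asymp n^{-1/2}(\log n)^{1/\gamma}$.
\item[(iv)] If $T(a)\asymp a^{-2}(\log a)^{-\beta}$ with $\beta>1$, then $d_n\asymp(\log n)^{-\min(\beta-1,\,\beta/2)}$.
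\end{enumerate}
\end{corollary}

For the distributions covered by \cite{KMT,LTF,DW}, the upper bound in (i) was already known. By (ii), a moment of order $9/4$ is enough for the rate $n^{-1/18}$. For power tails, the method gives an asymptotic equivalent, proved in Section \ref{s:proofconstant}.

\begin{theorem}\label{thm:constant}
Under the assumptions of Theorem \ref{thm:main}, suppose that $T$ is regularly varying at infinity with index $-p$, where $p>2$. Let $a_n=\sup\{a>0:nT(a)\ge1\}$. Then
\[
d_n\sim w_n\sim\frac12\,\Gamma\Bigl(1-\frac1p\Bigr)\frac{a_n}{\sqrt n}.
\]
\end{theorem}

\begin{remark}\upshape
Each term in Theorem \ref{thm:main} can dominate the other two. This happens for $V_n$ in (iv) with $\beta<2$, for $M_n$ in Theorem \ref{thm:constant}, and for $K_n$ when $X$ is bounded. Nor can $K_n$ be replaced by $\log n$. Let $x_j=2^{4^j}$, and let $X$ be symmetric with $\P(|X|=x_j)=e^{-\sqrt{x_j}}$ for $j\ge2$, the remaining mass being placed on $\{-1,0,1\}$ so that the variance is one. For $n=\lceil e^{x_j}\rceil$ we have $n\E[X^2;|X|>x_j]\to0$, hence $\sqrt nV_n+M_n=O(\log n)$. On the other hand, the choice $a=x_j$ gives $K_n\ge(1-o(1))(\log n)^{3/2}$.
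\end{remark}

\section{General strategy}\label{s:strategy}

\subsection{Definitions and notations}

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ which depends only on $\cL$. We denote by $\P^0$ and $\E^0$ the probability and the expectation given $\Sigma_n=0$.

\subsubsection{The two halves of a path}

Let $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $I_2=\{1,\dots,n\}\setminus I_1$, so that $n/3\le|I_j|\le2n/3$. Split the Brownian motion in the same way: $B^1(s)=B(\min(s,|I_1|/n))$ and $B^2=B-B^1$. The processes $B^1$ and $B^2$ are independent.

\begin{definition}
Let $\cG$ be the class of functions $G:\cC\to\R$ such that
\[
|G(\omega)-G(\omega')|\le(1+\|\omega\|)\,\|\omega-\omega'\|\qquad\text{for all }\omega,\omega'\in\cC.
\]
For integrable random elements $Z,Z'$ of $\cC$, put $D(Z,Z')=\sup_{G\in\cG}|\E G(Z)-\E G(Z')|$.
\end{definition}

Every $G\in\cG$ satisfies $|G(\omega')-G(0)|\le\|\omega'\|$. The quantity $D$ obeys the triangle inequality, and for any coupling of $Z$ and $Z'$,
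\begin{equation}\label{eq:Dcoupling}
D(Z,Z')\le\E\bigl[(1+\|Z'\|)\,\|Z-Z'\|\bigr].
\end{equation}

\subsubsection{Notations related to the distribution $\cL$}

Let $h$ be the maximal span of $\cL$, and let $b$ be such that $X\in b+h\Z$ almost surely. The differences between atoms of $\cL$ generate the group $h\Z$. We can therefore fix an integer $k_*$ and two words $u=(u_1,\dots,u_{k_*})$ and $v=(v_1,\dots,v_{k_*})$, whose letters are atoms of $\cL$, such that
\begin{equation}\label{eq:words}
\sum_iv_i-\sum_iu_i=h .
\end{equation}
Let $a_*$ be the largest absolute value of these letters.

\begin{definition}\label{def:admissible}
A process $Z=Z^1+Z^2$ is admissible if
\[
Z^j=\frac1{\sqrt n}\sum_{i\in I_j}\Psi_i(X_i)\quad\text{and}\quad\E\|Z^j\|^2\le9\qquad(j=1,2),
\]
where the deterministic maps $\Psi_i:b+h\Z\to\cC$ satisfy $\Psi_i(x)(1)=x$ for all $x$, and $\Psi_i(x)=xe_i$ for $|x|\le a_*$.
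\end{definition}

By Doob's inequality, $S_n$ is admissible. This is the only case needed for Theorem \ref{thm:main}. For Theorem \ref{thm:constant} we shall change the shape of the large steps.

\subsection{General result}

\begin{theorem}\label{thm:transfer}
Let $\cL$ be a centered lattice distribution with variance one. For every $n\in\cN$, every admissible $Z$ and every $\sigma\in[1/2,2]$, the law $\nu$ of $Z$ given $\Sigma_n=0$ satisfies
\[
W_1(\nu,\sigma\br)\lesssim D(Z^1,\sigma B^1)+D(Z^2,\sigma B^2)+n^{-1/2}.
\]
\end{theorem}

The right-hand side involves no conditioning.

\section{Proofs}\label{s:proofs}

We use Gnedenko's local limit theorem \cite[Theorem 3.5.3]{Durrett}: with $\varphi$ the standard normal density,
\begin{equation}\label{eq:llt}
\sup_{x\in kb+h\Z}\left|\frac{\sqrt k}h\,\P(\Sigma_k=x)-\varphi\Bigl(\frac x{\sqrt k}\Bigr)\right|\xrightarrow[k\to\infty]{}0 .
\end{equation}
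It gives $\sup_x\P(\Sigma_k=x)\lesssim k^{-1/2}$ for all $k\ge1$, and $\P(\Sigma_n=0)\gtrsim n^{-1/2}$ for $n\in\cN$. Consequently,
\begin{equation}\label{eq:dom}
\E^0H\lesssim\E H\quad\text{for every nonnegative function $H$ of at most $n/2$ of the steps.}
\end{equation}
Similarly, the law of $\br$ on $[0,1/2]$ has a density at most $\sqrt2$ with respect to that of $B$.

We also use the following theorem of Sakhanenko \cite{Sak84}, in the form given in \cite[Theorem 1]{Zaitsev}.

\begin{theorem}[Sakhanenko]\label{thm:sak}
There is an absolute constant $c_0>0$ with the following property. Let $\xi$ be centered with variance $\sigma^2$, and let $\tau>0$ satisfy $\E[|\xi|^3e^{|\xi|/\tau}]\le\tau\sigma^2$. Then one can construct, on one probability space, independent copies $\xi_1,\dots,\xi_n$ of $\xi$ and independent $N(0,\sigma^2)$ variables $\gamma_1,\dots,\gamma_n$ such that
\[
\E\exp\left(\frac{c_0}\tau\max_{k\le n}\Bigl|\sum_{i\le k}(\xi_i-\gamma_i)\Bigr|\right)\le1+\frac{\sigma\sqrt n}\tau .
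\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:transfer}}

Put $\eps=h/\sqrt n$ and $\chi(x)=\eps^{-1}(1-|x|/\eps)_+$. The function $\chi$ is a probability density. The next lemma shows that one half of the walk smooths it, with a bound independent of $n$. We prove the lemma after the theorem.

\begin{lemma}\label{l:smooth}
Let $Z$ be admissible. Then $\sup_{y\in\R}\E\chi(Z^2(1)-y)\lesssim1$. Moreover, for every $1$-Lipschitz $F:\cC\to\R$, the function
\[
H_F(y)=\E\bigl[F(Z^2)\,\chi(Z^2(1)-y)\bigr]
\]
satisfies $|H_F(y)-H_F(y')|\lesssim(1+|F(0)|)\,|y-y'|$ for all $y,y'\in\R$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Denote the right-hand side in the theorem by $\delta$. Let $F$ be $1$-Lipschitz with $|F(0)|\le1$, and define
\[
\Theta(\omega)=F(\omega)\chi(\omega(1)),\qquad G_1(\omega)=\E\Theta(\omega+Z^2),\qquad G_2(\omega)=\E\Theta(\sigma B^1+\omega).
\]
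We claim that $G_1/C$ and $G_2/C$ belong to $\cG$ for some $C=C(\cL)$.

For $G_1$, let $F_\omega=F(\omega+\cdot)$. Then $G_1(\omega)=H_{F_\omega}(-\omega(1))$, $|F_\omega(0)|\le1+\|\omega\|$ and $\sup|F_\omega-F_{\omega'}|\le\|\omega-\omega'\|$. The two parts of Lemma \ref{l:smooth} give
\begin{align*}
|G_1(\omega)-G_1(\omega')|&\le|H_{F_\omega}(-\omega(1))-H_{F_\omega}(-\omega'(1))|+\|\omega-\omega'\|\,\E\chi(Z^2(1)+\omega'(1))\\
&\lesssim(1+\|\omega\|)\,\|\omega-\omega'\| .
\end{align*}
For $G_2$, write $B^1=\beta+B^1(1)g$ with $g(s)=\min(1,ns/|I_1|)$. The process $\beta$ is independent of $B^1(1)$. If $\psi$ denotes the density of $\sigma B^1(1)$, then
\[
G_2(\omega)=\int\chi(x)\,\psi(x-\omega(1))\;\E F\bigl(\sigma\beta+(x-\omega(1))g+\omega\bigr)\dd x .
\]
The variance of $\sigma B^1(1)$ is at least $1/12$, so $\psi$ is bounded and Lipschitz with absolute constants. For $|x|\le\eps$, the expectation in the integral is $2$-Lipschitz in $\omega$ and its absolute value is $\lesssim1+\|\omega\|$. This proves the claim.

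Take $B$ independent of $Z$. Then $\E\Theta(Z)=\E G_1(Z^1)$, $\E G_1(\sigma B^1)=\E G_2(Z^2)$ and $\E G_2(\sigma B^2)=\E\Theta(\sigma B)$. Hence
\[
|\E\Theta(Z)-\E\Theta(\sigma B)|\lesssim\delta .
\]
We now compute both expectations. Since $n\in\cN$, the variable $Z(1)=\Sigma_n/\sqrt n$ lies in $\eps\Z$, and $\chi$ vanishes on $\eps\Z\setminus\{0\}$. Thus
\[
\E\Theta(Z)=\rho\,\E^0F(Z),\qquad\text{where }\rho=\eps^{-1}\P(\Sigma_n=0)\gtrsim1 .
\]
With $\varphi_\sigma$ the $N(0,\sigma^2)$ density and $\iota(s)=s$,
\[
\E\Theta(\sigma B)=\int\chi(x)\varphi_\sigma(x)\,\E F(\sigma\br+x\iota)\dd x=\varphi_\sigma(0)\,\E F(\sigma\br)+O(\eps).
\]
It follows that $|\rho\,\E^0F(Z)-\varphi_\sigma(0)\E F(\sigma\br)|\lesssim\delta$. The choice $F=1$ gives $|\rho-\varphi_\sigma(0)|\lesssim\delta$. Since $|\E F(\sigma\br)|\lesssim1$ and $\rho\gtrsim1$, we obtain $|\E^0F(Z)-\E F(\sigma\br)|\lesssim\delta$. This proves the theorem, because adding a constant to $F$ does not change the last difference.
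\end{proof}

\begin{proof}[Proof of Lemma \ref{l:smooth}]
The variable $Z^2(1)$ takes its values in a translate of $\eps\Z$. The functions $y\mapsto\E\chi(Z^2(1)-y)$ and $H_F$ are affine between consecutive points of this lattice. At a lattice point $z$ they equal $\eps^{-1}\P(Z^2(1)=z)$ and $\eps^{-1}\E[F(Z^2);Z^2(1)=z]$. The first assertion therefore follows from \eqref{eq:llt}. For the second, it is enough to prove that for every lattice point $z$,
\begin{equation}\label{eq:gradient}
\bigl|\E[F(Z^2);Z^2(1)=z+\eps]-\E[F(Z^2);Z^2(1)=z]\bigr|\lesssim\frac{1+|F(0)|}n .
\end{equation}

The law of $(X_1,\dots,X_{k_*})$ can be written as $\frac\theta2(\delta_u+\delta_v)+(1-\theta)\nu'$, with $\theta\in(0,1)$ and $\nu'$ a probability measure. Cut $I_2$ into $r=\lfloor|I_2|/k_*\rfloor$ blocks of length $k_*$ and a remainder. Declare each block active with probability $\theta$, independently. Fill each active block with $u$ or $v$ according to a fair coin, and each other block with a sample of $\nu'$. Let $\cH$ be generated by the set of active blocks and by all the steps outside them. The number $N$ of active blocks is binomial with parameters $r$ and $\theta$, so
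\begin{equation}\label{eq:N}
\E\frac1{(N+1)^2}\le\E\frac2{(N+1)(N+2)}\le\frac2{\theta^2(r+1)(r+2)}\lesssim\frac1{n^2}.
\end{equation}

Condition on $\cH$, and let $N'$ be the number of active blocks equal to $v$. Its law is $\pi_N(k)=2^{-N}\binom Nk$, $k\in\Z$. By \eqref{eq:words}, $Z^2(1)=z_0+\eps N'$ with $z_0$ measurable with respect to $\cH$. Put $f(k)=\E[F(Z^2)\mid\cH,N'=k]$ for $0\le k\le N$, and extend $f$ by $f(0)$ to the left and by $f(N)$ to the right. Changing one active block from $u$ to $v$ moves $Z^2$ by at most $2k_*a_*/\sqrt n$. Adding a uniformly chosen new element to a uniform $k$-subset gives a uniform $(k+1)$-subset. Hence $|f(k+1)-f(k)|\lesssim\eps$ for all $k$. Compare $f(k)$ with $\sum_i\pi_N(i)f(i)=\E[F(Z^2)\mid\cH]$ and use $\eps\sqrt{N+1}\lesssim1$ to get
\[
|f(k)|\lesssim A\left(1+\frac{|k-N/2|}{\sqrt{N+1}}\right),\qquad\text{where }A=1+|F(0)|+\E\bigl[\|Z^2\|\bigm|\cH\bigr].
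\]
The standard bound $\pi_N(k)\le C(N+1)^{-1/2}e^{-c(k-N/2)^2/(N+1)}$ and the identity
\[
\pi_N(k+1)-\pi_N(k)=\frac{2(N-2k-1)}{N+1}\,\pi_{N+1}(k+1)
\]
now give, uniformly in $k\in\Z$,
\begin{align*}
|\pi_N(k+1)f(k+1)-\pi_N(k)f(k)|&\lesssim\eps\,\pi_N(k+1)+|\pi_N(k+1)-\pi_N(k)|\,|f(k)|\lesssim\frac A{N+1}.
\end{align*}
Apply this with $k=(z-z_0)/\eps$ and take expectations. The Cauchy--Schwarz inequality, \eqref{eq:N} and $\E\|Z^2\|^2\le9$ yield \eqref{eq:gradient}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{s:proofmain}

For each $n\in\cN$, the quantities $d_n$, $w_n$ and $V_n+(M_n+K_n)/\sqrt n$ are finite and positive. We may therefore assume from now on that $n$ is large.

Let $a_n=\sup\{a>0:nT(a)\ge1\}$. Since $T$ is left-continuous and $T(a)\le a^{-2}$,
\[
n\P(|X|>a_n)\le1\le nT(a_n),\qquad a_n\le\sqrt n .
\]
Write $X_n^*=\max_{i\le n}|X_i|$. The inequality $1-(1-q)^n\ge\frac12\min(1,nq)$ gives $\P(X_n^*\ge a_n)\ge\frac12$, and $n\P(|X|>x)\le2\P(X_n^*>x)$ for $x\ge a_n$. Therefore
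\begin{equation}\label{eq:basic}
a_n\le2M_n,\qquad n\E[|X|;|X|>a_n]\le4M_n,\qquad K_n\gtrsim\log n,
\end{equation}
where the last bound follows by taking a fixed $a$ in \eqref{eq:VMK}. We shall also use the identity
\begin{equation}\label{eq:identity}
n/a^2=nT(a)\,e^{\ell(a)-1}\qquad(0<a\le a_n).
\end{equation}

For a truncation level $0<a\le a_n$, put $q_k=\E[|X|^k;|X|>a]$ for $k=0,1,2$. We only consider levels with $q_0,q_2\le1/100$. The level $a_n$ is one of them for large $n$, because then $q_0\le1/n$ and $X^2$ is integrable. Let $Y$ have the law of $X$ given $|X|\le a$, and let $m$ and $\sigma^2$ be its mean and variance. We have
\[
(1-q_0)m=-\E[X;|X|>a],\qquad\sigma^2=\frac{1-q_2}{1-q_0}-m^2,\qquad q_1^2\le q_0q_2,
\]
and consequently
\begin{equation}\label{eq:sigma}
|m|\le2q_1\le1,\qquad|1-\sigma^2-q_2|\le3q_0,\qquad\sigma\in[1/2,2].
\end{equation}
The theorem follows from four lemmas, which are proved after it.

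\begin{lemma}\label{l:coupling}
For every such level $a$, there is a coupling of $B$ with independent copies $Y_1,\dots,Y_n$ of $Y$ such that
\[
\Delta=\max_{j=1,2}\Bigl\|\frac1{\sqrt n}\sum_{i\in I_j}(Y_i-m)e_i-\sigma B^j\Bigr\|\qquad\text{satisfies}\qquad(\E\Delta^2)^{1/2}\lesssim\frac{a+K_n}{\sqrt n}.
\]
\end{lemma}

\begin{lemma}\label{l:upper}
Let $\sigma_n$ be the value of $\sigma$ for $a=a_n$. Then
\[
W_1(\mu_n,\sigma_n\br)\lesssim\frac{M_n+K_n}{\sqrt n},\qquad|1-\sigma_n^2-V_n|\lesssim\frac{M_n}{\sqrt n}.
\]
\end{lemma}

\begin{lemma}\label{l:clusters}
We have $\log n\lesssim\sqrt n\,d_n$ and $K_n\lesssim\sqrt n\,d_n+M_n$.
\end{lemma}

\begin{lemma}\label{l:max}
For every $R\ge2$ there is $C_R$, depending on $R$ and $\cL$, such that $M_n/\sqrt n\le C_R\,d_n+V_n/R$ for all large $n\in\cN$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The inequality $d_n\le w_n$ is clear. Since $W_1(\sigma_n\br,\br)\le|1-\sigma_n^2|\,\E\|\br\|$, the upper bound on $w_n$ follows from Lemma \ref{l:upper}.

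For the lower bound, take $F(\omega)=\cos\omega(1/2)$. It is $1$-Lipschitz and bounded by $1$, and $\E F(\sigma\br)=e^{-\sigma^2/8}$. Thus $|1-\sigma_n^2|\lesssim d_n+W_1(\mu_n,\sigma_n\br)$. Lemmas \ref{l:upper} and \ref{l:clusters} then give a constant $C_1\ge1$, depending only on $\cL$, such that
\[
V_n\le C_1\bigl(d_n+M_n/\sqrt n\bigr).
\]
Lemma \ref{l:max} with $R=2C_1$ turns this into $V_n\le C_1(1+C_R)d_n+V_n/2$, so $V_n\lesssim d_n$. Lemma \ref{l:max} now gives $M_n\lesssim\sqrt n\,d_n$, and Lemma \ref{l:clusters} gives $K_n\lesssim\sqrt n\,d_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:coupling}]
Let $\tau=\max(1,\sup_{0<x\le a}x/\ell(x))$. For $0<x\le a$,
\[
\P(|Y|\ge x)\le2T(x)=2e\,x^{-2}e^{-\ell(x)}\le2e\,x^{-2}e^{-x/\tau},
\]
and the left-hand side vanishes for $x>a$. Integrating by parts,
\[
\E\bigl[|Y|^3e^{|Y|/(2\tau)}\bigr]\le2e\int_0^\infty\Bigl(3+\frac x{2\tau}\Bigr)e^{-x/(2\tau)}\dd x=16e\tau .
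\]
As $|m|\le1\le\tau$ and $\sigma^2\ge1/4$, the variable $Y-m$ satisfies the hypothesis of Theorem \ref{thm:sak} with parameter $C\tau$, for an absolute constant $C$. By that theorem and Markov's inequality, the maximal difference between the two sequences of partial sums has $L^2$ norm $\lesssim\tau\log(e+\sqrt n/\tau)$.

Complete the rescaled Gaussian walk into $\sigma B$ by inserting independent Brownian bridges. The uniform distance between $B$ and its polygonal interpolation has $L^2$ norm $\lesssim\sqrt{\log n/n}$. Passing from the whole path to one half at most doubles the error. In view of $K_n\gtrsim\log n$, it remains to check that
\[
s\log(e+\sqrt n/s)\lesssim a+K_n
\]
for $s=1$ and for $s=x/\ell(x)$ with $0<x\le a$, since the bound then holds for $s=\tau$ by continuity. The case $s=1$ is clear. In the other case $\sqrt n/s\ge1$, and \eqref{eq:identity} gives
\[
\log(e+\sqrt n/s)\le\log(e+1)+\log\ell(x)+\tfrac12\log(nT(x))+\tfrac12\ell(x)\le\log(nT(x))+3\ell(x).
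\]
Hence $s\log(e+\sqrt n/s)\le K_n+3a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:upper}]
Start from the coupling of Lemma \ref{l:coupling}. Add Bernoulli variables $\zeta_i$ with mean $q_0$, and variables $U_i$ with the law of $X$ given $|X|>a$ (take $U_i=0$ if $q_0=0$). These variables are independent of each other and of $(Y_1,\dots,Y_n,B)$. The steps can then be realized as
\begin{equation}\label{eq:mixture}
X_i=(1-\zeta_i)Y_i+\zeta_iU_i .
\end{equation}
Take $a=a_n$ and $Z=S_n$. Since $|X_i-(Y_i-m)|\le|m|+2\zeta_i|U_i|$,
\[
\|Z^j-\sigma B^j\|\le\Delta+\frac1{\sqrt n}\sum_{i\le n}\bigl(|m|+2\zeta_i|U_i|\bigr).
\]
The last term is independent of $B$, and its mean is at most $4\sqrt n\,q_1\le16M_n/\sqrt n$. Apply \eqref{eq:Dcoupling} with $Z'=\sigma B^j$, using this independence for the last term and the Cauchy--Schwarz inequality for $\Delta$. With \eqref{eq:basic}, we get $D(Z^j,\sigma B^j)\lesssim(M_n+K_n)/\sqrt n$. Theorem \ref{thm:transfer} gives the first assertion.

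The second follows from \eqref{eq:sigma}, from $q_0\le1/n$, and from
\[
0\le q_2-V_n=\E\bigl[X^2;a_n<|X|\le\sqrt n\bigr]\le\sqrt n\,q_1\le4M_n/\sqrt n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:clusters}]
\emph{Step 1: a test function.} For an integer $1\le t\le n/2$, let $J=\lfloor n/(2t)\rfloor$ and
\[
\Phi_t(\omega)=\sqrt n\max_{1\le i\le J}\bigl(\omega(it/n)-\omega((i-1)t/n)\bigr).
\]
Thus $\Phi_t(S_n)$ is the maximum of $J$ independent copies of $\Sigma_t$, and $\Phi_t(B)$ is the maximum of $J$ independent $N(0,t)$ variables. There is $\alpha=\alpha(\cL)>0$ with the following property. Suppose that $0<y-x\le2\sqrt n$, that one of these two maxima is at least $y$ with probability at least $1-\alpha$, and that the other is at most $x$ with probability at least $1-\alpha$. Then
\begin{equation}\label{eq:separation}
d_n\ge\frac{y-x}{4\sqrt n}.
\end{equation}
Indeed, $\Phi_t$ depends only on the path on $[0,1/2]$. By \eqref{eq:dom} and its Brownian analogue, if $\alpha$ is small enough, the same two events have probability at least $3/4$ for the respective bridges. The function $(2\sqrt n)^{-1}\min((\Phi_t-x)_+,y-x)$ is $1$-Lipschitz and bounded by $1$, and it gives \eqref{eq:separation}. Replacing $X$ by $-X$ changes none of $d_n$, $T$ and $\alpha$.

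\emph{Step 2: the logarithmic bound.} This is the classical argument of \cite{Bartfai,ER}. The function $\Lambda(\lambda)=\log\E e^{\lambda X}\in[0,\infty]$ is convex and lower semicontinuous, so it is determined by its Legendre transform $\Lambda^*$. Since $X$ is not Gaussian, $\Lambda^*(z)\ne z^2/2$ for some $z\ne0$. By symmetry we may assume $z>0$. Cram\'er's theorem on the line, which needs no exponential moment \cite[Corollary 2.2.19]{DZ}, gives $t^{-1}\log\P(\Sigma_t\ge tz)\to-\Lambda^*(z)$.

If $\Lambda^*(z)<z^2/2$, choose $z'\in(0,z)$ and $A>0$ with $\Lambda^*(z)<1/A<z'^2/2$, and let $t=\lceil A\log n\rceil$. Then $J=n^{1+o(1)}$. With probability tending to one, $\Phi_t(S_n)\ge tz$ and $\Phi_t(B)\le tz'$. If $\Lambda^*(z)>z^2/2$, choose instead $z'>z$ and $A$ with $z'^2/2<1/A<\Lambda^*(z)$. With probability tending to one, $\Phi_t(S_n)\le tz$ and $\Phi_t(B)\ge tz'$. In both cases \eqref{eq:separation} gives $\log n\lesssim\sqrt n\,d_n$.

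\emph{Step 3: clusters of steps of size $a$.} Fix $0<a\le a_n$, and write $\ell=\ell(a)$ and $L=\log(nT(a))$. We have to show that $aL/\ell\lesssim\sqrt n\,d_n+M_n$. Let $\delta=2^{-8}$, and let $A\ge1/\delta$ be a constant to be chosen in terms of $\alpha$. If $L\le A\ell$, then $aL/\ell\le2AM_n$. If $a\le A\ell$, then $aL/\ell\le A\log n$, and Step 2 applies. We may thus assume that $L>A\ell$ and $a>A\ell$. By symmetry we may also assume that $q=\P(X\ge a)\ge T(a)/2$. Put
\[
k=\lfloor\delta L/\ell\rfloor,\qquad s=\lfloor\delta^2a^2/\ell\rfloor,\qquad t=ks .
\]
Both $k$ and $s$ are at least $1$, so $k\ge\delta L/(2\ell)$ and $s\ge\delta^2a^2/(2\ell)$. We have $t\le La^2$, and $n=a^2e^{L+\ell-1}$ by \eqref{eq:identity}. It follows that $t\le n/2$ and
\[
\frac{e^L}{4L}\le J\le\frac ns\le2\delta^{-2}e^{3L}.
\]
Consider the event that exactly one of $s$ steps is at least $a$ and that the sum of the others is at least $-a/2$. Chebyshev's inequality, together with $q\le a^{-2}$ and $s\le a^2/10$, gives
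\[
\P(\Sigma_s\ge a/2)\ge sq\Bigl(1-sq-\frac{4s}{a^2}\Bigr)\ge\frac{sT(a)}4\ge\frac{\delta^2e^{1-\ell}}{8\ell}\ge e^{-16\ell}.
\]
By independence, $\P(\Sigma_t\ge ka/2)\ge e^{-16k\ell}\ge e^{-L/16}$. Therefore
\[
\P\bigl(\Phi_t(S_n)<ka/2\bigr)\le\exp\bigl(-e^{15L/16}/(4L)\bigr).
\]
On the Gaussian side, $ka^2/s\ge L/(2\delta)=128L$, so
\[
\P\bigl(\Phi_t(B)>ka/4\bigr)\le J\exp\Bigl(-\frac{ka^2}{32s}\Bigr)\le2\delta^{-2}e^{-L}.
\]
Since $L>A$, both probabilities are at most $\alpha$ when $A$ is large enough. Finally $ka\le a\log(n/a^2)\le\sqrt n$, so \eqref{eq:separation} applies and gives
\[
\sqrt n\,d_n\ge\frac{ka}{16}\ge\frac\delta{32}\,\frac{aL}\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:max}]
The function $\omega\mapsto\min(1,\frac12\max_{i\le n}|\omega(i/n)-\omega((i-1)/n)|)$ is $1$-Lipschitz and bounded by $1$. Its expectation at $\br$ is $\lesssim\sqrt{\log n/n}$. Hence
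\begin{equation}\label{eq:jump}
\E^0\min(X_n^*,2\sqrt n)\le2\sqrt n\,d_n+C\sqrt{\log n}.
\end{equation}
By Lemma \ref{l:clusters}, the right-hand side is $\lesssim\sqrt n\,d_n$.

For $0<x\le R\sqrt n$, let $p_x=\P(x\le|X|\le R\sqrt n)$, and let $N_x$ be the number of $i\le n$ with $x\le|X_i|\le R\sqrt n$. By \eqref{eq:llt}, for large $n$ we have $\P(\Sigma_{n-1}=-z)\ge c_R\,\P(\Sigma_n=0)$ for all $z\in b+h\Z$ with $|z|\le R\sqrt n$. Thus $\E^0N_x\ge c_R\,np_x$. By \eqref{eq:dom}, $\E^0N_x^2\lesssim np_x+(np_x)^2$. The second moment method gives
\[
\P^0(X_n^*\ge x)\ge c_R'\min(1,np_x)\ge c_R'\,\P(N_x\ge1).
\]
Integrating over $0<x\le R\sqrt n$,
\[
c_R'\,\E\max_{i\le n}|X_i|\ind_{\{|X_i|\le R\sqrt n\}}\le\E^0\min(X_n^*,R\sqrt n)\le\frac R2\,\E^0\min(X_n^*,2\sqrt n)\lesssim R\sqrt n\,d_n .
\]
The larger steps contribute at most $n\E[|X|;|X|>R\sqrt n]\le\sqrt n\,V_n/R$ to $M_n$.
\end{proof}

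\subsection{Proof of Corollary \ref{cor:examples}}

We use \eqref{eq:basic}, the bound $M_n\le x+n\int_x^\infty T(a)\dd a$ for $x>0$, and the bound $a\log(x/a)\le x$ for $a,x>0$.

(i) The lower bound follows from $K_n\gtrsim\log n$. If $T$ decays exponentially, then $a/\ell(a)$ is bounded, so $K_n=O(\log n)$. Also $M_n=O(\log n)$ and $V_n=O(n^{-1/2})$. Conversely, if $d_n=O(n^{-1/2}\log n)$, then $a_n\le2M_n\le C\log n$. Thus $\P(|X|>C\log n)\le1/n$ for all large multiples $n$ of a fixed integer, and $T$ decays exponentially.

(ii) If $T(a)\le Ca^{-p}$, then $M_n=O(n^{1/p})$ and $K_n\le\sup_aa\log(Cna^{-p})=O(n^{1/p})$. Moreover $V_n=O(n^{1-p/2})=O(n^{1/p-1/2})$. The converse is proved as in (i).

(iii) Here $a_n\asymp M_n\asymp(\log n)^{1/\gamma}$ and $V_n=O(n^{-1/2})$. Since $a/\ell(a)\lesssim1+a^{1-\gamma}$, we have $K_n\lesssim a_n^{1-\gamma}\log n\asymp(\log n)^{1/\gamma}$.

(iv) Here $a_n\asymp M_n\asymp\sqrt n(\log n)^{-\beta/2}$ and $V_n\asymp(\log n)^{1-\beta}$. Since $nT(a)\lesssim(a_n/a)^3$ for $0<a\le a_n$, we have $K_n\lesssim a_n$. \qed

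\subsection{Proof of Theorem \ref{thm:constant}}\label{s:proofconstant}

We use standard facts on regular variation \cite[Sections 1.5--1.6]{BGT}. We have $a_n=n^{1/p+o(1)}$ and $nT(xa_n)\to x^{-p}$ for $x>0$. For large $n$, Potter's bounds give $nT(xa_n)\lesssim x^{-2}$ for $x\ge1$, and $nT(x)\lesssim(a_n/x)^{p+1}$ for $x_0\le x\le a_n$, where $x_0$ is fixed. The latter bound shows that, for every $x_1\ge x_0$,
\[
K_n\le x_1\log n+\frac{Ca_n}{\inf_{x\ge x_1}\ell(x)},
\]
with $C$ independent of $x_1$. Since $\ell(x)\to\infty$, we obtain $K_n=o(a_n)$.

\emph{Step 1: the largest step and the lower bound.} Fix $x>0$, and let $N$ be the number of $i\le n$ with $|X_i|\ge xa_n$. The $k$-th factorial moment of $N$ under $\P^0$ is
\[
n(n-1)\cdots(n-k+1)\,T(xa_n)^k\;\E\Bigl[\psi_n(\Sigma_k)\Bigm|\min_{i\le k}|X_i|\ge xa_n\Bigr],\qquad\psi_n(z)=\frac{\P(\Sigma_{n-k}=-z)}{\P(\Sigma_n=0)}.
\]
Under the conditioning in this formula, $\Sigma_k/a_n$ is tight, and $a_n=o(\sqrt n)$. By \eqref{eq:llt}, $\psi_n(\Sigma_k)$ is bounded and tends to $1$ in probability. The factorial moment thus tends to $x^{-pk}$. Hence $N$ is asymptotically Poisson, and $\P^0(X_n^*\ge xa_n)\to1-e^{-x^{-p}}$. By \eqref{eq:dom}, this probability is $\lesssim x^{-2}$ for $x\ge1$. Dominated convergence gives
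\begin{equation}\label{eq:frechet}
\E^0\min(X_n^*,2\sqrt n)\sim\E^0X_n^*\sim\Gamma(1-1/p)\,a_n .
\end{equation}
Together with \eqref{eq:jump}, this proves the required lower bound on $d_n$.

\emph{Step 2: spreading the large steps.} Fix $\eta\in(0,1)$ and truncate at $a=\eta a_n$. In the rest of the proof, the symbols $O$ and $o$ may depend on $\eta$, whereas $\lesssim$ does not. Karamata's theorem gives
\begin{equation}\label{eq:karamata}
nq_k=O(a_n^k)\qquad(k=0,1,2).
\end{equation}
Let $t=\lceil n/\log n\rceil$. For $i\in I_j$ put
\[
Q_i=\{k\in I_j:|k-i|\le t\},\qquad r_i=\frac1{|Q_i|}\sum_{k\in Q_i}e_k .
\]
The function $r_i-e_i$ vanishes outside $[(i-1-t)/n,(i+t)/n]$ and has norm at most $1$. Apart from at most $4t$ indices, $|Q_i|=2t+1$, and then $\|r_i-e_i\|=t/(2t+1)\le1/2$. Writing $\cE(g)=\int_0^1g'(s)^2\dd s$, we also have $\cE(r_i)=n/|Q_i|\le\log n$.

Define $Z$ by $\Psi_i(x)=xe_i$ for $|x|\le a$ and $\Psi_i(x)=xr_i$ for $|x|>a$. This process is admissible for large $n$, because $a\ge a_*$ and
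\[
(\E\|Z^j\|^2)^{1/2}\le2+(q_2+nq_1^2)^{1/2}=2+o(1).
\]
Call an index $i$ with $|X_i|>a$ bad if $|Q_i|<2t+1$, or if $|X_k|>a$ for some $k$ with $0<|k-i|\le2t+1$. For the other indices with $|X_i|>a$, the functions $r_i-e_i$ have disjoint supports. So $\sqrt n\|Z-S_n\|\le\frac12X_n^*+\sum_{i\text{ bad}}|X_i|$. By \eqref{eq:dom} and \eqref{eq:karamata},
\[
\E^0\sum_{i\text{ bad}}|X_i|\lesssim tq_1+ntq_0q_1=o(a_n).
\]
If $\nu$ denotes the law of $Z$ under $\P^0$, we deduce that
\begin{equation}\label{eq:half}
\sqrt n\,W_1(\mu_n,\nu)\le\tfrac12\E^0X_n^*+o(a_n).
\end{equation}

\emph{Step 3: comparison of $Z^j$ with a shifted Brownian motion.} Use the coupling of Lemma \ref{l:coupling} and the representation \eqref{eq:mixture}. Let $\bar u=\E[\zeta_iU_i]=-(1-q_0)m$ and
\[
\Xi=\frac1{\sqrt n}\sum_{i\in I_j}(\zeta_iU_i-\bar u)r_i .
\]
The process $\Xi$ is centered and independent of $B$, and
\begin{equation}\label{eq:energy}
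\E\|\Xi\|^2\le\E\,\cE(\Xi)\le q_2\log n=o(a_n/\sqrt n).
\end{equation}
We have the decomposition
\[
\sqrt n\,(Z^j-\Xi)=\sum_{i\in I_j}(Y_i-m)e_i+\bar u\sum_{i\in I_j}(r_i-e_i)+\sum_{i\in I_j}(q_0m-\zeta_iY_i)e_i .
\]
The second term has norm at most $(2t+2)q_1=o(a_n)$. The third is a centered random walk, and by Doob's inequality its norm is $O(\sqrt{nq_0})=O(1)$ in $L^2$. By \eqref{eq:Dcoupling}, the Cauchy--Schwarz inequality, Lemma \ref{l:coupling} and $K_n=o(a_n)$,
\begin{equation}\label{eq:shifted}
\sqrt n\,D(Z^j,\sigma B^j+\Xi)\lesssim\eta a_n+o(a_n).
\end{equation}

\emph{Step 4: removing the shift.} Let $G\in\cG$ with $G(0)=0$, so that $|G(\omega)|\le\|\omega\|$. For a deterministic $g$ in the linear span of $(r_i)_{i\in I_j}$, put $\xi_g=\sigma^{-1}\int_0^1g'\dd B$ and $s=\cE(g)/\sigma^2$. The Cameron--Martin formula gives
\[
\E G(\sigma B^j+g)-\E G(\sigma B^j)-\E[G(\sigma B^j)\xi_g]=\E\bigl[G(\sigma B^j)(e^{\xi_g-s/2}-1-\xi_g)\bigr].
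\]
If $s\le1$, the absolute value of the right-hand side is $\lesssim(e^s-1-s)^{1/2}\le s$, by the Cauchy--Schwarz inequality. If $s>1$, each term on the left is $\lesssim1+\sqrt s\le2s$ in absolute value. In both cases the expression is $\lesssim\cE(g)$ in absolute value. Now integrate over $g$ with respect to the law of $\Xi$. The term $\E[G(\sigma B^j)\xi_g]$ is linear in $g$, so its integral vanishes. By \eqref{eq:energy},
\[
D(\sigma B^j+\Xi,\sigma B^j)\lesssim\E\,\cE(\Xi)=o(a_n/\sqrt n).
\]

This bound, \eqref{eq:shifted} and Theorem \ref{thm:transfer} give $\sqrt n\,W_1(\nu,\sigma\br)\lesssim\eta a_n+o(a_n)$. By \eqref{eq:sigma} and \eqref{eq:karamata}, $W_1(\sigma\br,\br)=O(a_n^2/n)=o(a_n/\sqrt n)$. With \eqref{eq:frechet} and \eqref{eq:half}, we arrive at
\[
\limsup_{n\to\infty}\frac{\sqrt n\,w_n}{a_n}\le\frac12\,\Gamma\Bigl(1-\frac1p\Bigr)+C\eta,
\]
where $C$ depends only on $\cL$. Letting $\eta\to0$ and using $d_n\le w_n$ completes the proof. \qed

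\end{document}
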